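\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newcommand{\eqD}{\overset{\mathrm{D}}{=}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}

\title{Coverage of conformal confidence intervals by counting, with an application to small area estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Conformal shrinkage intervals target the expectations of outcomes that have already been observed. Zhang and Tuoto (2026) give a formula for their miscoverage and two conditions under which it vanishes: a correct regression function, or symmetric errors. We prove all three statements together, by sorting a list and changing a sign. Exchangeability is not used, the first condition is weakened, and the result for independent and identically distributed data becomes a special case. Exactness requires untied scores and a joint reading of the symmetry condition; we show that the coverage can be zero under marginal symmetry alone. For small area estimation, we also bound the variance of the coverage conditional on the realised sample.
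\end{abstract}

\section{Introduction} \label{sec:introduction}

Conformal methods turn any regression function into a prediction interval with known finite-sample coverage (Vovk et al., 2005; Lei et al., 2018). Often, however, the outcome is already in hand and it is its expectation that one wants to know.

Specifically, let $s=\{1,\dots,m\}$ be a sample of units with outcomes $y_i$, features $x_i$ and unknown expectations $\theta_i$. Intervals $\mathcal{C}_i$ are said to have \emph{marginal confidence coverage} $\alpha$ if
\begin{equation} \label{cvr}
\frac{1}{m}\sum_{i=1}^m \Pr(\theta_i\in\mathcal{C}_i)=\alpha ~.
\end{equation}
Zhang and Tuoto (2026), ZT for short, introduce the split conformal shrinkage interval (split-CSI) for this purpose. Their main result, Lemma 5, states that it attains \eqref{cvr} under random splitting of the sample if the regression function is correct or the errors are symmetric, and expresses the miscoverage otherwise. Their Lemma 3 is the counterpart for independent and identically distributed (IID) data. Our aim is a simpler proof of both.

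\subsection{Small area estimation as motivation}

In small area estimation (SAE), $\theta_i$ is a population parameter of area $i$ and $y_i$ its direct survey estimator. Intervals based on the model of Fay and Herriot (1979) depend on the regression specification and on the sampling variances, whereas the split-CSI needs no variance estimate. The areas differ in both their parameters and their precision, so it is natural to look for a proof in which they are never regarded as exchangeable.

\subsection{Earlier arguments}

Medarametla and Cand\`es (2021) show that a prediction interval misses the conditional median at most twice as often as it misses the outcome; see also Guille-Escuret and Ndiaye (2024). Wieczorek (2023) studies conformal prediction under sampling designs. These results do not give the equality \eqref{cvr}, for which the only proof we know is that of ZT.

That proof has three stages. First, in the IID model, the events of confidence and prediction coverage are rearranged to settle the case of a correct regression function, and a further chain of equivalences deals with symmetric errors. Second, the scores are argued to be exchangeable by design, which yields the prediction coverage. Third, the IID argument is carried over to the split-sampling design.

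We work directly with an arbitrary data distribution, so nothing has to be carried over. A count replaces exchangeability, and the two conditions need only one argument, because each allows a sign to be changed inside the same absolute value. The underlying ideas are not new. The interval and the reflection of the error are due to ZT, and the count is the deterministic core of the usual conformal rank argument (Vovk et al., 2005; Angelopoulos et al., 2024). What we contribute is the shorter route, which also makes clear which symmetry is required.

\subsection{Outline of development}

The main result is Lemma \ref{lemma:main} in Section \ref{sec:CCI}, where we also show why two hypotheses that ZT leave implicit must be stated. Section \ref{sec:application} gives a supplementary result for SAE, on which the main proof does not depend. Section \ref{sec:final} concludes.

\section{Design-based confidence coverage} \label{sec:CCI}

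\subsection{Split-CSI} \label{sec:CSI}

Let $\{(y_i,x_i,\theta_i): i\in s\}$ have any joint distribution $\mathcal{P}$. It may be a point mass, in which case the sample is fixed and only the split is random; this is the design-based setting of ZT. The split is drawn independently of the data, as in Algorithm-I below.

\begin{center}
\begin{tabular}{ll}
\multicolumn{2}{l}{\textit{Algorithm-I. The split-CSI of ZT}} \\ \toprule
\multicolumn{2}{l}{Input: $n_1\geq 0$, $N=m-n_1$, $1\leq k<N$, nominal level $\alpha=1-k/N$} \\
1: & draw a subset $s_1\subset s$ of size $n_1$ uniformly, and put $T=s\setminus s_1$; \\
2: & train $\mu(x,s_1)$ on $s_1$, and put $\mu_i=\mu(x_i,s_1)$, $u_i=y_i-\mu_i$ for $i\in T$; \\
3: & for $i\in T$, let $q_i$ be the $k$th largest of the scores $|u_l|$, $l\in T\setminus\{i\}$; \\
4: & draw the holdout unit $j$ uniformly from $T$; \\
\multicolumn{2}{l}{Output: $\mathcal{C}_j=\big[\tfrac12(y_j+\mu_j-q_j),~\tfrac12(y_j+\mu_j+q_j)\big]$} \\ \bottomrule
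\end{tabular}
\end{center}

In the notation of ZT, $N=n_2+1$ and $q_j=|u|_{(n_2-k+1)}$. A pre-trained function $\mu(x)$ corresponds to $n_1=0$. The $i$th probability in \eqref{cvr} is taken given $j=i$. Since $j$ is uniform on $s$, the left-hand side of \eqref{cvr} is simply $\Pr(\theta_j\in\mathcal{C}_j)$.

Write the residual as an \emph{error} plus a \emph{discrepancy},
\[
u_i=e_i+d_i \qquad\text{where}\qquad e_i=y_i-\theta_i \quad\text{and}\quad d_i=\theta_i-\mu_i ~.
\]

\begin{lemma} \label{lemma:main}
Given any $\mathcal{P}$ for which the scores $|u_i|$, $i\in T$, are almost surely distinct,
\begin{equation} \label{eq:main}
\Pr(\theta_j\in\mathcal{C}_j)=\Pr(|e_j-d_j|\leq q_j) \qquad\text{and}\qquad \alpha=\Pr(|e_j+d_j|\leq q_j) ~.
\end{equation}
The split-CSI has exactly the coverage \eqref{cvr} if either
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $(d_j,e_j,q_j)\eqD(-d_j,e_j,q_j)$, in particular if $\mu_i=\theta_i$ for all $i\in T$; or
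\item $(d_j,e_j,q_j)\eqD(d_j,-e_j,q_j)$.
\end{enumerate}
If ties are allowed, the first equality in \eqref{eq:main} still holds, and either condition gives coverage of at least $\alpha$.
\end{lemma}

All proofs are in Appendix \ref{sec:proof}. Notice that $e_j-d_j=u_j-2(\theta_j-\mu_j)$, so that \eqref{eq:main} gives the miscoverage in general as
\begin{equation} \label{mis}
\Pr(\theta_j\in\mathcal{C}_j)-\alpha=\Pr\{-q_j\leq u_j-2(\theta_j-\mu_j)\leq q_j\}-\alpha ~.
\end{equation}
Conditions (i), (ii) and formula \eqref{mis} give the three assertions of Lemma 5 of ZT, with symmetry understood as explained in Section \ref{sec:mis}. The second equality in \eqref{eq:main} is the prediction coverage of their Lemma 4.

\begin{coro} \label{coro:sym}
Condition (ii) holds if each $e_i$ is symmetric about $0$ conditional on $(x_i,\theta_i)$ and the data of the other units. If the units are IID and $n_1=0$, then Lemma \ref{lemma:main} and \eqref{mis} hold for any fixed holdout $j$, and for (ii) it suffices that $e_j$ is symmetric given $x_j$, where $\theta_j=\theta(x_j)$.
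\end{coro}

The second statement is Lemma 3 of ZT, with calibration set size $m-1$.

\subsection{Miscoverage} \label{sec:mis}

Lemma \ref{lemma:main} is more explicit than the statements of ZT on two points. The first is the absence of ties, which they leave to the description of the outcomes as continuous. It cannot be dropped: if $y_i=\mu_i=\theta_i$ for all $i$, the coverage is $1$.

The second is the symmetry. ZT require $y_i-\theta_i$ and $\theta_i-y_i$ to have the same distribution, without saying what is held fixed. Their proof reflects the error while leaving $\theta_j$, $\mu_j$ and $q_j$ as they are, which is what (ii) expresses. The wording admits three other readings.
\begin{itemize}[leftmargin=6mm,itemsep=0pt]
\item Each given $e_i$ is symmetric under the split-sampling design. Being a constant, it is then $0$, and (ii) holds.
\item The errors are independent and symmetric over repeated sampling, given the features and parameters. Then (ii) holds by Corollary \ref{coro:sym}.
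\item Only the marginal distribution of the holdout error $e_j$ is symmetric. We do not prove the result under this reading, because it is then false in both settings.
\end{itemize}

For a design-based counterexample, let $m$ be even and fix
\[
\theta_i=0, \qquad y_i=(-1)^i, \qquad x_i=(-1)^i\, i/m, \qquad \mu(x,s_1)=x ~.
\]
Under the design, $e_j=\pm1$ with equal probabilities. The scores $|u_i|=1-i/m$ are distinct and less than $1$, so that $q_j<1<1+j/m=|e_j-d_j|$. The coverage is $0$ for every $n_1$ and $k$.

For an IID counterexample, let $x=\pm1$ with equal probabilities. Independently, let $\xi$ have density $2(2-t)/9$ on $[-1,2]$, which has mean $0$. Put $y=x\xi$ and $\mu(x)=x$. Then $\theta(x)=0$, and $e=x\xi$ is marginally symmetric. Every score $|\xi_i-1|$ is at most $2$, whereas $|e_j-d_j|=\xi_j+1$ exceeds $2$ with probability $1/9$. The coverage is at most $8/9$, however high the nominal level.

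\section{Application} \label{sec:application}

Consider SAE for a given finite population, where the $(x_i,\theta_i)$ are constants. The first counterexample shows that one cannot expect the nominal level for every realised sample. We therefore ask how much the design-based coverage
\[
c=\Pr(\theta_j\in\mathcal{C}_j\mid y_1,\dots,y_m)
\]
varies from one survey sample to another.

\begin{lemma} \label{lemma:var}
Given constant $(x_i,\theta_i)$ and independent errors $e_i$, each with a continuous distribution symmetric about $0$, we have, for any method of training $\mu(x,s_1)$ on $s_1$,
\[
\E(c)=\alpha \qquad\text{and}\qquad \mathbb{V}(c)\leq \frac{2(1-\alpha)}{N} ~.
\]
\end{lemma}

Thus $c-\alpha$ tends to $0$ in mean square as $N\to\infty$, however poor the regression function and however unequal the sampling variances. In their study of commuting in Tuscany, ZT simulate independent normal errors with $m=164$ and $N=82$, at a nominal level corresponding to $k=4$. Lemma \ref{lemma:var} gives $\E(c)=78/82$, in agreement with the $95.1\%$ they report for both of their regression functions, and a standard deviation of $c$ below $0.035$.

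The weakened condition (i) has a meaning in SAE as well. Suppose $\theta_i=x_i^{\top}\beta+v_i$ with fixed $x_i$, where the random effects $v_i$ are continuous, symmetric about $0$, and independent of each other and of the sampling errors. If $\beta$ is known and $\mu_i=x_i^{\top}\beta$, then $d_j=v_j$ is independent of $(e_j,q_j)$ given the split. Hence (i) holds, and the coverage under the model is exact whatever the skewness of the sampling errors.

\section{Final remarks} \label{sec:final}

The split-CSI covers $\theta_j$ when the difference of error and discrepancy is small, while its width is calibrated on their sum. A count gives the probability for the sum, and a change of sign in either term converts it to that for the difference. Neither step is superfluous: the case $\theta_i=\mu_i$ already contains the prediction coverage, and Section \ref{sec:mis} shows what can happen when no sign may be changed.

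Lemma \ref{lemma:var} takes no advantage of the averaging over training sets, so its constant may well be improvable. It also remains to quantify how much of the exactness under symmetric random effects is lost when $\beta$ has to be estimated.

\appendix
\section{Proofs} \label{sec:proof}

Proof of Lemma \ref{lemma:main}.
\begin{proof}
The interval $\mathcal{C}_j$ has centre $\theta_j+\tfrac12(e_j-d_j)$ and half-width $\tfrac12 q_j$, which gives the first equality in \eqref{eq:main}.

Fix the data and $s_1$, and sort the scores as $a_1\geq\dots\geq a_N$. The first $k$ units have $q_i=a_{k+1}$ and the rest have $q_i=a_k$. Hence $|u_j|\leq q_j$ for the last $N-k$ of the $N$ equally likely holdouts and, without ties, for no others. This gives the second equality, with $\leq$ in the case of ties.

Changing the sign of either $d_j$ or $e_j$ turns $|e_j-d_j|$ into $|e_j+d_j|$, so the two right-hand sides in \eqref{eq:main} agree under (i) or (ii).
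\end{proof}

\noindent
Proof of Corollary \ref{coro:sym}.
\begin{proof}
Given the split, $d_j$ and $q_j$ are functions of $(x_j,\theta_j)$ and the data of the other units. So (ii) holds given the split, and hence overall. For IID units and $n_1=0$, the distribution of $(d_i,e_i,q_i)$ is the same for all $i$, so that a fixed holdout may replace the random one.
\end{proof}

\noindent
Proof of Lemma \ref{lemma:var}. We pair each score with its mirror image by a fair sign, as in knockoff arguments (Barber and Cand\`es, 2015). The expansion of the second moment is of a kind familiar for Bernoulli sequences (Privault, 2008).
\begin{proof}
Given $s_1$ and its outcomes, the scores in $T$ are independent and continuous, so there are almost surely no ties. Lemma \ref{lemma:main} and Corollary \ref{coro:sym} give $\E(c)=\alpha$. For $i\in T$, let
\[
g_i=\I(|e_i+d_i|>q_i)-\I(|e_i-d_i|>q_i) ~.
\]
Summed over $T$, the first indicator equals $k$ and the second has expectation $k$. It follows that $\E\sum_T g_i^2\leq 2k$, and that $N(c-\alpha)$ is the average of $\sum_T g_i$ over $s_1$. By Jensen's inequality, $N^2\,\mathbb{V}(c)\leq\E\{(\sum_T g_i)^2\}$. Since $2k/N^2=2(1-\alpha)/N$, it suffices to show that $\E(g_ig_l\mid s_1)\leq0$ for distinct $i,l\in T$.

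Condition on $s_1$, on $|e_i|$ and $|e_l|$, and on all the other errors. This fixes $d_i$ and $d_l$. If either is $0$, then $g_ig_l=0$. Otherwise the signs $\sigma_i$ of $d_ie_i$ and $\sigma_l$ of $d_le_l$ are independent and fair. Put
\[
L_i=\big||d_i|-|e_i|\big|, \qquad H_i=|d_i|+|e_i|, \qquad f_i(t)=\I(L_i\leq t<H_i),
\]
and likewise for $l$. The pair $(|e_i+d_i|,|e_i-d_i|)$ is $(H_i,L_i)$ if $\sigma_i=1$ and $(L_i,H_i)$ if $\sigma_i=-1$, so that $g_i=\sigma_if_i(q_i)$. Moreover, $q_i=h(|u_l|)$ and $q_l=h(|u_i|)$ for
\[
h(t)=\min\{\max(t,r_k),\,r_{k-1}\},
\]
where $r_1\geq\dots\geq r_{N-2}$ are the other scores in $T$, $r_0=\infty$ and $r_{N-1}=-\infty$. The conditional expectation of $g_ig_l$ therefore factorises as
\[
\E\{\sigma_lf_i(h(|u_l|))\}\;\E\{\sigma_if_l(h(|u_i|))\}=\tfrac14\Delta_i\Delta_l ~,
\]
where $\Delta_i=f_i(h(H_l))-f_i(h(L_l))$, and $\Delta_l$ is defined by interchanging $i$ and $l$.

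If $\Delta_i\neq0$, then $h(L_l)<h(H_l)$, and the form of $h$ gives $L_l\leq h(L_l)<h(H_l)\leq H_l$. Consequently,
\[
\Delta_i=1 ~\Rightarrow~ L_l\leq h(L_l)<L_i \qquad\text{and}\qquad \Delta_i=-1 ~\Rightarrow~ H_i\leq h(H_l)\leq H_l ~.
\]
The same holds with $i$ and $l$ interchanged. So $\Delta_i=\Delta_l=1$ is impossible, while $\Delta_i=\Delta_l=-1$ requires $H_i=H_l$, which has probability $0$ because the errors are independent and continuous. Hence $\Delta_i\Delta_l\leq0$ almost surely.
\end{proof}

\end{document}
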